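# Unbiased Positive Semidefinite Graph Random Features and Their Price

Claude

*Autonomous unpublished manuscript*

## Abstract

General graph random features (g-GRFs) estimate a power series $\alpha(\mathbf W)$ of an adjacency matrix using random walks. With two independent samples of walks the estimate is unbiased, but it need not be positive semidefinite. With one sample it is positive semidefinite, but biased. We study the price of having both properties, for normalised adjacency matrices of undirected, non-negatively weighted graphs and absolutely summable $\alpha$. We measure it by *width*, the number of nodes that may share a feature coordinate.

For $\alpha$ positive on $[-1,1]$, put $\kappa=\sum_k|\alpha_k|/\min_{[-1,1]}\alpha$. We give a random walk construction of width $\kappa\,\mathrm{polylog}\,\kappa$ on every such graph. Conversely, for some kernels every mechanism that works on all graphs needs width $\Omega(\kappa\sqrt{\log\kappa})$. We also prove a lower bound for each individual kernel, which is nearly tight for the diffusion and regularised Laplacian kernels. Even with unlimited width, the kernel $(\mathbf I+\mathbf W)^2$ has no unbiased positive semidefinite features whose sparsity and relative error stay bounded over all graphs. The upper bound rests on a quantitative sum-of-squares theorem for absolutely convergent power series.

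## 1 Introduction and related work

Random features (Rahimi and Recht, 2007) replace a Gram matrix $\mathbf K\in\mathbb R^{N\times N}$ by a random matrix $\Phi\in\mathbb R^{N\times D}$, with one row per data point, such that

$$\mathbb E[\Phi\Phi^\top]=\mathbf K. \tag{1}$$

The estimate is correct on average, and every realisation is itself a valid kernel. The second property matters whenever the estimate serves as a covariance.

For kernels on the nodes of a graph, Choromanski (2023) built sparse features from random walks. Reid et al. (2024) extended them to general power series by introducing a modulation function. They set out to satisfy Eq. 1, but their unbiased estimator has the form $\Phi_1\Phi_2^\top$ with independent factors. As they observe after their Theorem 2.2, reusing one sample biases the diagonal.

Later work has supplied concentration bounds (Reid et al., 2025) and walk stitching (Choromanski et al., 2025), whose unbiasedness again requires independent factors. For Gaussian processes, Zhang et al. (2025) accept the bias, noting that a second sample loses positive definiteness and typically performs worse. This leaves the question of whether sparse graph features can satisfy Eq. 1 at all.

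We show that, for the normalised adjacency matrix, they can whenever the series is absolutely summable and positive on $[-1,1]$. The worst-case price is an $\ell^1$ condition number, up to a polylogarithmic factor that cannot be removed.

Our cost measure is the *factor width* of Boman et al. (2005). To bound it, we write the kernel as a sum of squares with small coefficients. Berg, Christensen and Ressel (1976) proved that sums of squares are $\ell^1$-dense in the polynomials non-negative on $[-1,1]$; see also Lasserre and Netzer (2007). We need to control the size of the squares as well. The corresponding problem for general matrices originates with Feichtinger (Balan and Jiang, 2024). There the loss can be as large as the square root of the dimension (Bandeira et al., 2024). For power series we obtain a loss that is independent of the degree and polylogarithmic in the positivity margin.

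**Sec. 2** gives the construction and the upper bound. **Sec. 2.1** gives lower bounds for arbitrary mechanisms. **Sec. 3** applies both to standard kernels. Proofs are in the appendices.

## 2 Graph random features from one sample

Throughout, a graph is finite and undirected, with weights $w_{uv}\ge0$ and degrees $d_u=\sum_vw_{uv}>0$. We write

$$\mathrm{vol}=\sum_ud_u,\qquad \mathbf W=[w_{uv}/\sqrt{d_ud_v}],\qquad \mathbf L=\mathbf I-\mathbf W.$$

Let $\mathcal A$ be the algebra of real power series $f=\sum_kf[k]z^k$ with $\|f\|:=\sum_k|f[k]|<\infty$. A kernel is specified by $\alpha=\sum_k\alpha_kz^k\in\mathcal A$, through $\mathbf K=\alpha(\mathbf W)$. Logarithms are to base 2, and $C$ denotes an absolute constant that may change between occurrences.

A **single feature map** for $\mathbf K$ is a random matrix $\Phi$, with any number of columns, that satisfies Eq. 1. It has **width** $s$ if every column has at most $s$ nonzero entries. Let $s^*(\alpha)$ be the least $s$ such that $\alpha(\mathbf W)$ has a single feature map of width $s$ on every graph, or $\infty$ if there is none. When $\alpha>0$ on $[-1,1]$, define

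$$\kappa(\alpha)=\frac{\|\alpha\|}{\min_{[-1,1]}\alpha}.$$

In g-GRFs, the walkers leaving a node build a row of $\Phi$. We let them build a column. Suppose we have a finite decomposition

$$\alpha=c+\sum_jf_j^2,\qquad c>0,\quad f_j\in\mathcal A, \tag{2}$$

and set $\Gamma=\sum_j\|f_j\|^2$ and $Z=c+\Gamma$.

> **Algorithm 1.** Sampling one of $D$ independent columns of $\Phi$
>
> **Input:** a graph, the decomposition in Eq. 2, and an integer $s\ge\max(2,\,1+\Gamma/c)$.
>
> 1. Draw a node $v$ with probability $d_v/\mathrm{vol}$.
> 2. Set $f=f_j$ with probability $s\|f_j\|^2/((s-1)Z)$. With the remaining probability set $f=1$.
> 3. Independently for $i=1,\dots,s$, draw a length $k_i$, equal to $k$ with probability $|f[k]|/\|f\|$. Walk $k_i$ steps from $v$, with transition probabilities $w_{uu'}/d_u$, to a node $X_i$. Put $\xi_i=\mathrm{sgn}(f[k_i])\,e_{X_i}/\sqrt{d_{X_i}}$.
> 4. Return $\psi=\sqrt{Z\,\mathrm{vol}/D}\;\frac1s\sum_i\xi_i$.

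Each endpoint has the stationary distribution. The interaction of a walker with itself therefore averages to a known multiple of $\mathbf I$ on every graph, and the constant $c$ absorbs it. App. A.1 proves the following.

**Theorem 2.1 (Unbiasedness from one sample).** *On every graph, Alg. 1 gives a single feature map of width $s$ for $\mathbf K=\alpha(\mathbf W)$, and*

$$\mathbb E\|\Phi\Phi^\top-\mathbf K\|_F^2\le\frac{Z^2}{D}\,\mathrm{vol}\sum_u\frac1{d_u}.$$

The difficulty is to find a decomposition with small $\Gamma$. The natural choice $f=\sqrt{\alpha-c}$ diverges as soon as $\alpha-c$ has a simple complex zero inside the unit disc. Using several modulation functions removes this obstacle, as we prove in App. A.2.

**Theorem 2.2 (Sums of squares with small coefficients).** *Let $\alpha\in\mathcal A$ be non-negative on $[-1,1]$ with $\|\alpha\|\le1$, and let $0<\eta\le\frac12$. There are finitely many $f_j\in\mathcal A$ with*

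$$\alpha+\eta=\sum_jf_j^2,\qquad\sum_j\|f_j\|^2\le C\log^C(1/\eta).$$

**Corollary 2.3 (Width of every positive kernel).** *If $\alpha\in\mathcal A$ is positive on $[-1,1]$ and $\kappa=\kappa(\alpha)$, then*

$$s^*(\alpha)\le C\kappa\log^C(2\kappa).$$

*Alg. 1 attains this bound with $Z\le C\|\alpha\|\log^C(2\kappa)$.*

*Proof.* Let $\mu=\min_{[-1,1]}\alpha$. Since $\alpha_0\ge\mu$, we have $\|\alpha-\mu\|\le\|\alpha\|$. Apply Theorem 2.2 to $(\alpha-\mu)/\|\alpha\|$ with $\eta=1/(2\kappa)$. This gives Eq. 2 with $c=\mu/2$ and $\Gamma\le C\|\alpha\|\log^C(2\kappa)$. ∎

**Computational cost.** Alg. 1 uses $sD$ walks and stores at most $sD$ nonzero entries. On a regular graph, $D\ge NZ^2/\varepsilon^2$ columns give mean square error at most $\varepsilon^2$ per node. Corollary 2.3 bounds the number of walks per column, but not their length. In the examples of Sec. 3.1 the lengths have exponential tails.

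### 2.1 Lower bounds for arbitrary mechanisms

The next two results allow $\Phi$ to depend on the whole graph in any way. They already hold on unweighted regular graphs. For $-1<\lambda<1$, put

$$q_\lambda=\frac{1+|\lambda|}{1-|\lambda|}.$$

**Theorem 2.4 (Lower bounds for each kernel).** *Let $\alpha\in\mathcal A$ and $-1<\lambda<1$.*

*(a) If $s^*(\alpha)\le s<\infty$, then $\|\alpha\|\le q_\lambda\,s\,\alpha(\lambda)$.*

*(b) Let $\alpha(0)>0$. Suppose that on every graph $\mathbf K=\alpha(\mathbf W)$ has a single feature map, of any width, with at most $mN$ nonzero entries in expectation and $\mathbb E\|\Phi\Phi^\top-\mathbf K\|_F^2\le\varepsilon^2\|\mathbf K\|_F^2$. Then*

$$\alpha(0)\le q_\lambda\,m(1+\varepsilon^2)\,\alpha(\lambda).$$

The proof is in App. A.3. Part (a) matches Corollary 2.3 up to logarithms whenever $\alpha$ comes within a constant factor of its minimum at a point bounded away from $\pm1$. Some allowance for the endpoints is necessary: $1+z$ vanishes at $-1$, yet it has features of width 2, with one column per edge.

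One might hope that the logarithm in Corollary 2.3 is an artefact. App. A.4 shows that it is not.

**Theorem 2.5 (A logarithmic loss is necessary).** *For every sufficiently large $\kappa$ there is a rational function $\alpha\in\mathcal A$, positive on $[-1,1]$, with $\kappa(\alpha)\le\kappa$ and*

$$s^*(\alpha)\ge C^{-1}\kappa\sqrt{\log\kappa}.$$

## 3 Examples

### 3.1 Standard fixed kernels

If $\sqrt\alpha$ and $1/\alpha$ lie in $\mathcal A$, one modulation function suffices. Take

$$c=\frac1{2\|1/\alpha\|},\qquad f=\sqrt\alpha\,\sqrt{1-c/\alpha}.$$

The binomial series gives $\|f\|^2\le2\|\sqrt\alpha\|^2$, so $s^*(\alpha)\le4\|\sqrt\alpha\|^2\|1/\alpha\|+2$. The coefficients of $f$ follow from the deconvolution recursion of Reid et al. (2024), applied to $\alpha-c$. Table 1 compares this bound with Theorem 2.4(a).

| Kernel | $\kappa$ | Choice of $1+\lambda$ | Lower bound on $s^*$ | Upper bound on $s^*$ |
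|---|---|---|---|---|
| $(\mathbf I+\sigma^2\mathbf L)^{-\nu}$ | $(1+2\sigma^2)^\nu$ | $1/\nu$ | $\kappa/(4\nu)$ | $4\kappa+2$ |
| $\exp(-t\mathbf L)$, $t\ge1$ | $e^{2t}$ | $1/t$ | $\kappa/(2et)$ | $4\kappa+2$ |
| $(a\mathbf I-\mathbf L)^p$, $a>2$ | $\left(\frac a{a-2}\right)^p$ | $\theta=\min(1,\frac{a-2}p)$ | $\theta\kappa/(2e)$ | $16\kappa+2$ |

*Table 1: Width needed for a single feature map on all graphs. The orders $\nu$ and $p$ are positive integers.*

For diffusion, wide columns do not avoid exponential growth. Theorem 2.4(b) gives $m(1+\varepsilon^2)\ge e^t/(2et)$.

### 3.2 A kernel that needs two samples

Consider the two-step random walk kernel $(2\mathbf I-\mathbf L)^2$, for which $\alpha=(1+z)^2$. Two-sample g-GRFs with $m$ walkers and a fixed halting probability have at most $m+1$ nonzero entries per row. On unweighted regular graphs they satisfy $\mathbb E[\Phi_i^\top\Phi_i]\preceq\mathbf K+O(1/m)\mathbf I$, so their relative mean square error is $O(1/m)$.

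However, $q_\lambda\alpha(\lambda)\to0$ as $\lambda\to-1$. By Theorem 2.4(b), *no single feature map for this kernel has bounded sparsity and bounded relative error on all graphs*. The same conclusion holds for every $\alpha\in\mathcal A$ with $\alpha(0)>0$ and a zero in $(-1,1)$.

### 3.3 Learned kernels with observation noise

A learned modulation function $0\ne f\in\mathcal A$ and a noise variance $\eta>0$ give the covariance $\alpha=f^2+\eta$. This is already in the form of Eq. 2, so $\lceil1+\|f\|^2/\eta\rceil$ walkers per column remove the bias exactly. The count cannot be lowered in general. Theorem 2.4(a) at $\lambda=0$ shows that

$$s^*(z^2+\eta)=\lceil1+1/\eta\rceil.$$

## 4 Conclusion

For absolutely summable series that are positive on $[-1,1]$, one sample of walks gives exactly unbiased, positive semidefinite features on every undirected graph. Among kernels of condition number at most $\kappa$, the worst-case width lies between $\Omega(\kappa\sqrt{\log\kappa})$ and $\kappa\,\mathrm{polylog}\,\kappa$. We have not determined the exact power of the logarithm, the optimal total number of nonzero entries, or the width of every kernel whose minimum lies at an endpoint.

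## 5 Attribution of techniques

The averaging in Alg. 1 is an instance of Maurey's empirical method. The kernel $\lambda^{\mathrm{dist}}$ on trees goes back to Haagerup (1979). It was used on graphs of large girth by Fernandez de la Vega and Kenyon-Mathieu (2007), and in the study of factor width in arXiv:2612.34631. Our hard graphs are the homology covers used by Arzhantseva, Guentner and Špakula (2012). The test functional in App. A.4 is that of Szehr and Zarouf (2017), adapted to distinct zeros.

## A Appendices

### A.1 Proof of Theorem 2.1 (Unbiasedness from one sample)

The remaining probability in step 2 is $(c-\Gamma/(s-1))/Z\ge0$, so the algorithm is well defined. The transition matrix $\mathbf P$ satisfies $(\mathbf W^k)_{vu}=\sqrt{d_v/d_u}\,(\mathbf P^k)_{vu}$. Hence

$$\mathbb E[\xi_i\mid v,f]=\frac{f(\mathbf W)e_v}{\|f\|\sqrt{d_v}}.$$

Distinct walkers are conditionally independent, and each $X_i$ has law $d_u/\mathrm{vol}$. For $i\ne i'$ this gives

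$$\mathrm{vol}\cdot\mathbb E[\xi_i\xi_{i'}^\top\mid f]=\frac{f(\mathbf W)^2}{\|f\|^2},\qquad\mathrm{vol}\cdot\mathbb E[\xi_i\xi_i^\top\mid f]=\mathbf I.$$

Averaging over $f$,

$$\mathbb E[\Phi\Phi^\top]=\sum_j\Big(f_j(\mathbf W)^2+\frac{\|f_j\|^2}{s-1}\mathbf I\Big)+\Big(c-\frac\Gamma{s-1}\Big)\mathbf I=\mathbf K.$$

The columns are independent, so the mean square error is at most $D\,\mathbb E\|\psi\|_2^4$. By convexity, this is at most $(Z^2\mathrm{vol}^2/D)\,\mathbb E[d_{X_1}^{-2}]$, which is the stated bound. ∎

### A.2 Proof of Theorem 2.2 (Sums of squares with small coefficients)

Fix an even integer $n\ge2$. In this subsection, $X\lesssim Y$ means $X\le Cn^CY$. Say that $g\in\mathcal A$ has *cost* $P$ and *defect* $\delta$ if

$$g=\sum_jf_j^2+e\quad\text{(a finite sum)},\qquad\sum_j\|f_j\|^2\le P,\qquad\|e\|\le\delta.$$

Both quantities add under non-negative linear combinations. By the binomial series, $\|\sqrt{1+e}\|\le2$ whenever $\|e\|\le1$.

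Put $\tau=(1+z)/2$. We will prove the following.

**Claim.** *If a polynomial $\alpha$ is non-negative on $[-1,1]$ and $\|\alpha\|\le1$, then $\tau\alpha$ has cost $\lesssim1$ and defect $\lesssim2^{-n}$.*

The Claim implies the theorem. The substitution $z\to-z$ gives the same conclusion for $(1-\tau)\alpha$, and hence for $\alpha$. For a general series, replace a sufficiently remote tail by the constant equal to its norm. This gives a non-negative polynomial of norm at most 1 within $\eta/2$ of $\alpha$. Choose $n=O(\log(1/\eta))$ so that the total error $e$ has norm at most $\eta$. Then $\eta+e$ is one more square, of cost at most $4\eta$.

To prove the Claim, we divide $[-1,1]$ into dyadic scales according to the distance from $\pm1$, and factorise on each scale.

**Building blocks.** Put $x=1-z^2$ and, for $T\ge0$,

$$r_T=\frac1{1+Tx},\qquad y_T=1-r_T=Txr_T,\qquad\omega_T=y_Tr_T^4.$$

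Both $r_T$ and $\sqrt{r_T}$ have non-negative coefficients summing to 1. In particular, $\|\sqrt{y_T}\|\le2$ and $\|\omega_T\|\le2$.

Let $T\ge1$. On $|z|^2\le1+1/(2T)$ we have $\mathrm{Re}(Tx)\ge-\frac12$, so $|y_T|\le1$ and $|r_T|\le2$. On every circle $|z|=\varrho$ in this disc, Parseval's identity and the geometric series for $r_T$ give

$$\frac1{2\pi}\int_0^{2\pi}|r_T(\varrho e^{i\theta})|^2\,d\theta\le\frac2{1+T}. \tag{3}$$

The series $1-y_T^l$ is even, and $|1-y_T^l|\le l|r_T|$ on the disc. Apply Cauchy–Schwarz to its coefficients with $\varrho^2=1+1/(2T)$, using $\sum_k\varrho^{-4k}\le2T+1$. This gives

$$\|y_T^l\|\le2l+1. \tag{4}$$

For real $z\in[-1,1]$ and $k,l\ge1$, we also have

$$|z|^ky_T^l\le e^{-kx/2}(Tx)^l\le(lT/k)^l. \tag{5}$$

Finally, define the slit disc

$$\Omega_T=\{|z|^2<1+1/(8nT)\}\setminus\{z\in\mathbb R:|z|\ge1\}.$$

It is simply connected, and $\omega_T$ has no zeros in it. On $\Omega_T$ we have $|z|^k\le e$ for $0\le k\le16nT$.

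**Lemma A.1 (One scale).** *Let $T\ge1$. Suppose $g\in\mathcal A$ is holomorphic on $\Omega_T$, non-negative on $(-1,1)$, and satisfies $|g|\le M|\omega_T|$ on $\Omega_T$. Then $g$ has cost $\lesssim M$ and defect $0$.*

*Proof.* Assume $g\ne0$, and write $f^*(z)=\overline{f(\bar z)}$. Take the Riemann map from $\Omega_T$ to the unit disc that fixes 0 with positive derivative. It commutes with conjugation, so it transports $g/\omega_T$ to a function $G$ on the disc that is bounded by $M$ and non-negative on $(-1,1)$.

The real zeros of $G$ have even multiplicity, and the others form conjugate pairs. Let $B$ be the Blaschke product of the zeros in the upper half-disc and half of each real zero. By Riesz factorisation, $G/(BB^*)$ is zero-free and bounded by $M$. It is positive on $(-1,1)$, so it has a square root $R=R^*$.

Transport $BR$ back to $\Omega_T$ and multiply by $\sqrt{\omega_T}$. We obtain a holomorphic $f$ with

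$$g=ff^*,\qquad|f|\le\sqrt{M|\omega_T|}.$$

Bound each Taylor coefficient of $f$ by Cauchy's formula on contours approaching $\partial\Omega_T$, and then sum. Counting each slit twice,

$$\sum_k|f[k]|\le\frac{\sqrt M}{2\pi}\int_{\partial\Omega_T}\frac{\sqrt{|\omega_T(z)|}}{|z|-1}\,|dz|.$$

On the circle, $|z|-1\ge1/(24nT)$ and $\sqrt{|\omega_T|}\le|r_T|^2$. By Eq. 3, it contributes $O(n)$ to the integral. On the slits, $|\omega_T|\le CT(|z|-1)$, so they contribute $O(1)$. The real series $(f+f^*)/2$ and $(f-f^*)/(2i)$ therefore have norm $O(n\sqrt M)$, and their squares sum to $g$. ∎

**A partition of unity.** Let $T_{-1}=0$ and $T_j=2^j$ for $j\ge0$. Abbreviate $r_{T_j},y_{T_j},\omega_{T_j},\Omega_{T_j}$ to $r_j,y_j,\omega_j,\Omega_j$. Also set $T_\infty=\infty$, $r_\infty=0$ and $y_\infty=1$. Define

$$\varphi_j=c_n\int_{y_j}^1t^{n-1}(1-t)^4\,dt,\qquad c_n=\frac{n(n+1)\cdots(n+4)}{24},$$

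so that $\varphi_{-1}=1$ and $\varphi_\infty=0$. For $a<b$ we have $y_b-y_a=(1-T_a/T_b)r_ay_b$, and hence

$$\varphi_a-\varphi_b=c_n\Big(1-\frac{T_a}{T_b}\Big)r_ay_b\int_0^1\big((1-t)y_a+ty_b\big)^{n-1}\big((1-t)r_a+tr_b\big)^4\,dt. \tag{6}$$

This is a non-negative combination of monomials of degree $n+5$ in $r_a,r_b,y_a,y_b$, with total weight at most $c_n$. By Eq. 4 and the bounds on square roots, each monomial is the square of a series of norm $\lesssim1$. Since $\|\sqrt\tau\|\le\sqrt2$,

$$\tau(\varphi_a-\varphi_b)\text{ has cost}\lesssim1\text{ and defect }0,\text{ uniformly in }a<b. \tag{7}$$

For $j\ge0$ let $\chi_j=\varphi_{j-1}-\varphi_j$, which is non-negative on $[-1,1]$. On $\Omega_j$ we have $|y_{j-1}|\le|y_j|$ and $|r_{j-1}|\le4|r_j|$. For $j\ge1$ this follows from $|1+2w|\le2|1+w|$ at $w=T_{j-1}x$, and for $j=0$ it is immediate. Eq. 6 then gives $|\chi_j|\lesssim|y_j|^n|r_j|^5$, so on $\Omega_j$,

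$$|\chi_j|\lesssim|y_j|^{n-1}|\omega_j|,\qquad T_j|x\chi_j|\lesssim|\omega_j|. \tag{8}$$

Powers $z^k$ with $k$ much larger than $nT_j$ are too large on $\Omega_j$ for Lemma A.1. The next lemma removes them, whatever their sign.

**Lemma A.2 (Long walks).** *If $j\ge0$ and $8nT_j<k\le16nT_j$, then both series $\pm\tau z^k(1-\varphi_j)$ have cost $\lesssim1$ and defect $\lesssim2^{-n}$.*

*Proof.* Drop the index $j$. Write $\tau(1-\varphi)=y^nH$, where $H$ is $\tau$ times a quartic in $y$. Then $\|H\|\lesssim1$, and $|H|\lesssim1$ on $\Omega$. Let $S$ be a sum of four independent uniform variables on $\{0,\dots,T-1\}$, and set

$$p_1=y^{n/2}z^{nT+S},\qquad p_2=\pm\tfrac12y^{n/2}z^{k-nT-S}H.$$

The product $2p_1p_2$ equals the target for every value of $S$. Therefore

$$\pm\tau z^k(1-\varphi)=\mathbb E(p_1+p_2)^2-G,\qquad G=\mathbb E(p_1^2+p_2^2).$$

The first term has cost $\lesssim1$ by Eq. 4. Put $U=\frac1T\sum_{t<T}z^{2t}=(1-z^{2T})/(Tx)$. Since $S$ and $4(T-1)-S$ have the same law,

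$$G=y^nU^4\big(z^{2nT}+\tfrac14H^2z^{2k-2nT-8(T-1)}\big).$$

Both exponents of $z$ lie in $[2nT,32nT]$. On $\Omega$ we have $|U/r|\le|U|+|1-z^{2T}|\le7$. Consequently,

$$|G|\lesssim|z|^{2nT}|y|^{n-1}|\omega|\lesssim|\omega|\quad\text{on }\Omega.$$

By Eq. 5, $G\le\delta\omega$ on $(-1,1)$ for some $\delta\lesssim2^{-n}$. Lemma A.1 applies to $\delta\omega-G$ and gives cost $\lesssim1$. The remainder $-\delta\omega$ has norm at most $2\delta$. ∎

**Proof of the Claim.** Put $K_j=8nT_j$. For each $j\ge0$, split $\alpha=\mathrm{lo}_j+\mathrm{mid}_j+\mathrm{hi}_j$ into the terms of degree $k\le2^{-n}T_j$, of degree $2^{-n}T_j<k\le K_j$, and of degree $k>K_j$. Define

$$\ell_j=\mathrm{lo}_j(1),\qquad v_j=\|\mathrm{mid}_j\|,\qquad m_j=\max(\ell_j-v_j,0),$$

$$\delta_j=\sum_{k\le2^{-n}T_j}|\alpha_k|\frac k{T_j}+2^{-n}\sum_{k>K_j}|\alpha_k|\frac{K_j}k.$$

Each degree lies in the middle range for $O(n)$ values of $j$. Summing over $j$, with geometric series for $\delta_j$, gives

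$$\sum_jv_j\lesssim1,\qquad\sum_j\delta_j\le4\cdot2^{-n}. \tag{9}$$

Since $(1+z)(1-z^k)=x(1+\dots+z^{k-1})$, we can write $\tau(\mathrm{lo}_j-\ell_j)=xe_j$. Here $e_j$ is a polynomial of degree at most $K_j$, with $\|e_j\|\le T_j\delta_j$.

Choose $J\ge0$ with $2^{-n}T_J\ge\deg\alpha$, so that $m_J=\ell_J=\alpha(1)$. Put $g_j=\tau\chi_j(\mathrm{lo}_j+\mathrm{mid}_j-m_j)$. From $1=\sum_{j=0}^J\chi_j+\varphi_J$ we obtain

$$\tau\alpha=\sum_{j=0}^J\tau\chi_j\,\mathrm{hi}_j+\tau\Big(\sum_{j=0}^Jm_j\chi_j+m_J\varphi_J\Big)+x\varphi_Je_J+\sum_{j=0}^Jg_j.$$

We treat the four terms in order.

*First term.* It equals $\sum_{k>K_0}\alpha_k\tau z^k(1-\varphi_{j(k)})$, where $j(k)$ is the largest index with $K_j<k$. Lemma A.2 gives cost $\lesssim1$ and defect $\lesssim2^{-n}$.

*Second term.* Slicing by level sets writes $(m_j)_{j=0}^J$ as a non-negative combination of indicators of intervals. The total weight is at most

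$$m_0+\sum_j|m_{j+1}-m_j|\le2+2\sum_jv_j\lesssim1.$$

Each interval contributes some $\tau(\varphi_a-\varphi_b)$, with $b=\infty$ if the interval contains $J$. Eq. 7 gives cost $\lesssim1$ and defect 0.

*Third term.* By Eq. 6 with $b=\infty$, $\varphi_J$ is $r_J$ times a series of norm $\lesssim1$. Since $xr_J=y_J/T_J$, this term has norm $\lesssim\delta_J$. We count it as defect.

*Fourth term.* Evaluate $\alpha$ at $z=1-1/(2T_j)$. There $|1-z^k|\le k/T_j$, and $z^k\le e^{-4nk/K_j}\le2^{-n}K_j/k$ for $k>K_j$. Thus $0\le\alpha(z)\le\ell_j+v_j+\delta_j$, which implies $|\ell_j-m_j|\le v_j+\delta_j$. Now

$$g_j=\tau\chi_j(\ell_j-m_j+\mathrm{mid}_j)+x\chi_je_j,$$

so Eq. 8 gives $|g_j|\lesssim(v_j+\delta_j)|\omega_j|$ on $\Omega_j$. For a lower bound on $(-1,1)$ there are two cases.

- If $m_j>0$, then $\ell_j-m_j=v_j\ge|\mathrm{mid}_j|$, so $g_j\ge-x\chi_j|e_j|$.
- If $m_j=0$, then $g_j=\tau\chi_j(\alpha-\mathrm{hi}_j)\ge-\chi_j|\mathrm{hi}_j|$. For $k>K_j$, Eq. 5 gives $|z|^ky_j^{n-1}\le(K_j/(8k))^{n-1}\le2^{-n}K_j/k$.

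In both cases, Eq. 8 shows that $g_j+\delta_j'\omega_j\ge0$ on $(-1,1)$ for some $0\le\delta_j'\lesssim\delta_j$. By Lemma A.1, $g_j$ has cost $\lesssim v_j+\delta_j$ and defect $\lesssim\delta_j$. Summing with Eq. 9 completes the proof. ∎

### A.3 Proof of Theorem 2.4 (Lower bounds for each kernel)

**Sparse vectors on forests.** Let $\psi$ be a vector on a finite rooted forest. Write $u\preceq v$ if $u$ is $v$ or a descendant of $v$. Define

$$Q_\psi(\lambda)=\sum_{u,u'\text{ in the same tree}}\psi_u\psi_{u'}\lambda^{\mathrm{dist}(u,u')},\qquad F_v(z)=\sum_{u\preceq v}\psi_uz^{\mathrm{dist}(u,v)}.$$

Then

$$Q_\psi(\lambda)=\sum_{v\text{ a root}}F_v(\lambda)^2+(1-\lambda^2)\sum_{v\text{ not a root}}F_v(\lambda)^2\ \ge\ (1-\lambda^2)\sum_vF_v(\lambda)^2. \tag{10}$$

Indeed, suppose the lowest common ancestor of $u$ and $u'$ has depth $t$. The middle expression multiplies their term in $Q_\psi$ by $\lambda^{2t}+(1-\lambda^2)\sum_{i<t}\lambda^{2i}=1$.

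Let $n_\psi$ be the size of the support. For $v$ in the support,

$$\psi_v=F_v(\lambda)-\sum_u\lambda^{\mathrm{dist}(u,v)}F_u(\lambda),$$

where $u$ ranges over support nodes whose nearest proper ancestor in the support is $v$. Hence $\|\psi\|_1\le(1+|\lambda|)\sum_{v\in\mathrm{supp}\,\psi}|F_v(\lambda)|$. Cauchy–Schwarz and Eq. 10 give

$$\|\psi\|_1^2\le q_\lambda\,n_\psi\,Q_\psi(\lambda). \tag{11}$$

**The hard graphs.** For $\gamma\ge3$, take a finite connected $\gamma$-regular graph of girth at least $\gamma$ (Erdős and Sachs, 1963), and fix a vertex $v_0$. The nodes of $\mathcal G_\gamma$ are the pairs $(v,E)$, where $E$ is a set of edges whose odd-degree vertices form the set $\{v\}\triangle\{v_0\}$. Join $(v,E)$ to $(v',E\triangle\{vv'\})$ for each edge $vv'$. This graph covers the original one, so it is $\gamma$-regular with girth at least $\gamma$.

For nodes $(v,E)$ and $(v',E')$, let $h=|E\triangle E'|$. Clearly $h\le\mathrm{dist}$. If $h<\gamma$, then $E\triangle E'$ is acyclic, so it is a path from $v$ to $v'$ and $h=\mathrm{dist}$. The matrix $\mathbf Y_\lambda=[\lambda^{h(u,u')}]$ is positive semidefinite, being a principal submatrix of a tensor power of $\left(\begin{smallmatrix}1&\lambda\\\lambda&1\end{smallmatrix}\right)$.

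For $k<\gamma/2$, a random walk of length $k$ ends at $h=k$ unless it backtracks, which has probability at most $k/\gamma$. By dominated convergence, for every bounded sequence $(b_k)$,

$$\frac1N\sum_{u,u'}b_{h(u,u')}\mathbf K_{uu'}\to\sum_kb_k\alpha_k\qquad(\gamma\to\infty).$$

Take $b_k=\lambda^k$ and $b_k=\mathrm{sgn}\,\alpha_k$, and apply the case $\lambda=0$ to both $\alpha$ and $\alpha^2$. This gives

$$\frac{\mathrm{tr}(\mathbf Y_\lambda\mathbf K)}N\to\alpha(\lambda),\quad\liminf\frac{\sum|\mathbf K_{uu'}|}N\ge\|\alpha\|,\quad\frac{\mathrm{tr}\,\mathbf K}N\to\alpha(0),\quad\frac{\|\mathbf K\|_F^2}N\to\alpha(0)^2. \tag{12}$$

**Reduction to forests.** Fix $s$ and put $R=\lfloor\gamma/(4s)\rfloor$. Given a column $\psi$ with $n_\psi\le s$, group its support into clusters by linking nodes at distance at most $R$. Each cluster lies in a ball of radius $sR\le\gamma/4$. That ball is a tree whose internal distances agree with $h$.

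Place the clusters on disjoint rooted copies of these balls. This defines $Q_\psi$. Nodes in different clusters have $h>R$, so

$$|\psi^\top\mathbf Y_\lambda\psi-Q_\psi(\lambda)|\le s|\lambda|^R\|\psi\|_2^2.$$

For a single feature map on $\mathcal G_\gamma$, write $\langle X\rangle=\frac1N\mathbb E\sum_\psi X(\psi)$, where the sum is over columns with $1\le n_\psi\le s$. Wider columns make non-negative contributions to $\mathrm{tr}(\mathbf Y_\lambda\mathbf K)$, and $\langle\|\psi\|_2^2\rangle\le\|\alpha\|$. Therefore

$$\langle Q_\psi(\lambda)\rangle\le\alpha(\lambda)+o(1)\qquad(\gamma\to\infty). \tag{13}$$

**Part (a).** Every column has $n_\psi\le s$. By Eqs. 11 and 13,

$$\frac1N\sum_{u,u'}|\mathbf K_{uu'}|\le\langle\|\psi\|_1^2\rangle\le q_\lambda s\,\alpha(\lambda)+o(1).$$

Eq. 12 gives the result.

**Part (b).** Put $t_\psi=\|\psi\|_2^2$. Summing over all columns, $\sum_\psi t_\psi^2\le\|\Phi^\top\Phi\|_F^2=\|\Phi\Phi^\top\|_F^2$. Unbiasedness and Eq. 12 give

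$$\frac1N\mathbb E\sum_\psi t_\psi^2\le V:=(1+\varepsilon^2)\alpha(0)^2+o(1).$$

Fix a threshold $s$. The expected number of wider columns is at most $mN/s$. By Cauchy–Schwarz, they contribute at most $\sqrt{mV/s}$ to $\mathrm{tr}\,\mathbf K/N$. For the others, Hölder's inequality and Eqs. 11 and 13 give

$$\langle t_\psi\rangle^3\le\langle t_\psi/n_\psi\rangle\,\langle n_\psi\rangle\,\langle t_\psi^2\rangle\le\big(q_\lambda\alpha(\lambda)+o(1)\big)\,mV.$$

Let $\gamma\to\infty$ and then $s\to\infty$. We obtain $\alpha(0)^3\le q_\lambda\alpha(\lambda)\,m(1+\varepsilon^2)\,\alpha(0)^2$. ∎

### A.4 Proof of Theorem 2.5 (A logarithmic loss is necessary)

For $n\ge2$, let $a_i=\frac14+\frac i{4n}$ for $i=1,\dots,n$. Define

$$B(z)=\prod_{i=1}^n\frac{z-a_i}{1-a_iz},\qquad\alpha=B^2+\eta,\qquad\eta=A^{-n},$$

where $A$ is a large absolute constant chosen below. Put $b_0=|B(0)|\ge4^{-n}$.

**The condition number.** On the unit circle, $|B|=1$ and $|(B^2)'|\le6n$. Apply Cauchy–Schwarz and Parseval separately to the degrees $k\le n$ and $k>n$. This gives $\|B^2\|\le\sqrt{n+1}+6\sqrt n$. Since $\min_{[-1,1]}\alpha=\eta$,

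$$\kappa(\alpha)\le9\sqrt n\,A^n. \tag{14}$$

**An interpolation inequality.** For a polynomial $F$, the residue theorem gives

$$\Lambda(F):=\frac1{2\pi\mathrm i}\oint_{|z|=1}\frac{(1-z^2)F(z)}{zB(z)}\,dz=\frac{F(0)}{B(0)}+\sum_{i=1}^n\frac{(1-a_i^2)F(a_i)}{a_iB'(a_i)}.$$

We bound $\Lambda(z^k)$ using van der Corput's lemma (Stein, 1993, Ch. VIII). It states that if a smooth real phase satisfies $|\phi''|\ge\mu$ on an interval, then $|\int e^{\mathrm i\phi}w|\le C\mu^{-1/2}(\sup|w|+\int|w'|)$ for every smooth amplitude $w$.

Write $B(e^{\mathrm i\theta})=e^{\mathrm i\beta(\theta)}$. Then

$$|\beta''(\theta)|=|\sin\theta|\sum_i\frac{2a_i(1-a_i^2)}{(1-2a_i\cos\theta+a_i^2)^2}\ge\frac{n|\sin\theta|}C.$$

For each $j\ge0$, the set $2^{-j-1}\le|\sin\theta|\le2^{-j}$ consists of at most four arcs. On them the amplitude $1-e^{2\mathrm i\theta}$ has supremum and variation $O(2^{-j})$. They therefore contribute $O(2^{-j/2}n^{-1/2})$ to $\Lambda(z^k)$, uniformly in $k$. Summing over $j$ gives $|\Lambda(F)|\le C\|F\|/\sqrt n$.

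Also, $|B'(a_i)|\ge(i-1)!\,(n-i)!/(4n)^{n-1}\ge C^{-n}$. For real $F$ we conclude that

$$F(0)^2\le b_0^2\Big(\frac Cn\|F\|^2+C^n\sum_iF(a_i)^2\Big). \tag{15}$$

**Transfer to forests.** Let $\psi\ne0$ lie on a rooted forest, and put $\vartheta=b_0^2/n$. Call $v$ *heavy* if $\sum_{u\preceq v}|\psi_u|>\vartheta\|\psi\|_1$. The other nodes contribute at most $\vartheta\|\psi\|_1^2$ to $\|\psi\|_2^2$. For heavy $v$, define

$$G_v=F_v-z\sum_{u\text{ a heavy child of }v}F_u.$$

Then $G_v(0)=\psi_v$. Each entry of $\psi$ occurs in at most one $G_v$, so $\sum_v\|G_v\|\le\|\psi\|_1$. A node has at most $1/\vartheta$ heavy children. Hence, by Cauchy–Schwarz and Eq. 10,

$$\sum_{v\text{ heavy}}G_v(a_i)^2\le2(1+1/\vartheta)\sum_vF_v(a_i)^2\le C^nQ_\psi(a_i).$$

Applying Eq. 15 to every $G_v$ and adding the remaining nodes yields

$$\|\psi\|_2^2\le b_0^2\Big(\frac Cn\|\psi\|_1^2+C^n\sum_iQ_\psi(a_i)\Big). \tag{16}$$

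**The width.** Suppose $s^*(\alpha)\le s$, and take single feature maps of width $s$ on the graphs $\mathcal G_\gamma$. By Eq. 11, every column satisfies $\|\psi\|_1^2\le3sQ_\psi(a_1)$. Average Eq. 16 over the columns and let $\gamma\to\infty$. Since $\alpha(a_i)=\eta$, Eqs. 12 and 13 give

$$b_0^2\le\alpha(0)\le b_0^2\Big(\frac{3Cs\eta}n+nC^n\eta\Big).$$

Choose $A$ so that $nC^n\eta\le\frac12$ for all $n$. Then $s\ge nA^n/(6C)$.

Given a large $\kappa$, take the largest $n$ with $9\sqrt n\,A^n\le\kappa$. By Eq. 14, $\kappa(\alpha)\le\kappa$. Moreover, $\sqrt n\,A^n=\Theta(\kappa)$ and $n=\Theta(\log\kappa)$. Hence $s^*(\alpha)\ge C^{-1}\kappa\sqrt{\log\kappa}$. ∎
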